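# Convergence of the Iterates of Two Proximal-Point Algorithms for Divergence-based Estimators with Application to Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Mohamad and Broniatowski extended the EM algorithm to minimum divergence estimation through a one-step and a two-step proximal-point algorithm. They obtain convergence of the iterates when the proximal term is identifiable and the objective is locally strictly convex. The first condition already fails in Gaussian mixtures. We remove both conditions for analytic models with $d$ parameters and for a class of criteria containing the likelihood and the density power divergence. For almost every sample of size $n\ge 2d+1$, every sequence generated by either algorithm within a compact set converges to a stationary point. The rate is at least polynomial, and it is geometric if the Fisher information at the limit is nonsingular. Stationary points need not be isolated, and the subproblems may have several solutions. The objective is in general not analytic, and the main step is to prove that it nevertheless satisfies a Łojasiewicz inequality for almost every sample. A Gaussian example shows that exceptional samples exist.

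**Keywords:** EM algorithm, Łojasiewicz inequality, mixture model, proximal-point algorithm, statistical divergence.

## Introduction

An EM iteration minimizes the negative log-likelihood plus a proximal term which compares the conditional laws of the unobserved labels, see [3], [4]. To obtain robust estimators, Al Mohamad and Broniatowski [1], [2] replace the likelihood by an estimated divergence $F(\phi)=\hat D(p_\phi,p_T)$ between the model and the true density. One example is the density power divergence of [5],
$$F(\phi)=\int p_\phi^{1+a}\,dy-\frac{1+a}{an}\sum_{i=1}^n p_\phi^a(y_i),\qquad a>0. \tag{1}$$
Another is the dual form of a Cressie–Read divergence, built on a kernel density estimate $\hat K$. Up to a constant, it reads
$$F(\phi)=\frac1{\gamma-1}\int p_\phi^\gamma\hat K^{1-\gamma}dy-\frac1{\gamma n}\sum_{i=1}^n\Big(\frac{p_\phi}{\hat K}\Big)^\gamma(y_i). \tag{2}$$
They also propose a two-step algorithm, which updates first the proportions $\lambda$ of a mixture and then the parameters $\theta$ of its components.

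The difficulty is that the proximal term may vanish at two distinct parameters. In that situation, [1, Proposition 4] shows that the limit points of the one-step algorithm are stationary. For the two-step algorithm, [1, Proposition 5] assumes in addition that $\theta^{k+1}-\theta^k\to0$, and the general case is left open. Convergence of the whole sequence [1, Corollary 1] requires an identifiable proximal term and local strict convexity, and comes without a rate.

Other general results on the iterates are of two kinds. The first kind assumes that stationary points are isolated. Examples are Wu [6] and Vaida [7] for EM, and Li and Vidyashankar [8, Proposition 4] for a divergence algorithm with uniquely solvable subproblems. Isolation fails when two components of a mixture merge. The second kind uses the Łojasiewicz inequality, as in Attouch and Bolte [9]. The closest work is that of Noll [10], who treats EM with a log-likelihood definable in an o-minimal structure. This approach meets two obstacles here. By itself it controls only the quantities which the proximal term sees. Moreover, the integral in (1) is not analytic, even for two Gaussian components, so the classical inequality does not apply.

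We first prove that the limit points of the two-step algorithm are stationary, for every sample and with no condition on $\theta^{k+1}-\theta^k$ (Proposition 3). Our main result, Theorem 1, gives convergence of the whole sequence, with rates, for both algorithms and almost every sample. It assumes neither isolated stationary points, nor unique minimizers, nor a Łojasiewicz or definability property of $F$. The limit may also lie on the boundary of the constraints. To our knowledge, no earlier result dispenses with all of these conditions.

The proof draws on three known ideas. Cox [11] differentiates with respect to the data to prove almost sure uniqueness of a global minimizer, in particular in normal mixtures. Sontag [12] shows that $2d+1$ generic experiments suffice to distinguish the members of an analytic family. Yomdin [13] bounds nearly critical values by polynomial approximation. We combine them into a quantitative separation of all stationary values (Proposition 1), from which we derive the missing Łojasiewicz inequality (Proposition 2).

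Section I defines the algorithms. Section II studies the estimated divergence, and Section III proves convergence. Section IV treats Gaussian and Weibull mixtures and gives the counterexample.

## I. Description of the algorithms

### A. Context and notations

The observations $y_1,\dots,y_n$ lie in a connected open set $\mathcal Y\subset\mathbb R^m$, and the labels lie in a measure space $(\mathcal X,dx)$. The joint density $f(x,y|\phi)>0$ is defined for $\phi$ in an open set $\Omega\subset\mathbb R^d$. Put
$$p_\phi(y)=\int f(x,y|\phi)\,dx,\qquad h_i(x|\phi)=\frac{f(x,y_i|\phi)}{p_\phi(y_i)}.$$
Given $\psi\ge0$ with $\psi(1)=0$, the proximal term is
$$D_\psi(\phi,\phi')=\frac1n\sum_{i=1}^n\int\psi\Big(\frac{h_i(x|\phi)}{h_i(x|\phi')}\Big)h_i(x|\phi')\,dx.$$

The feasible set is $\Phi=\Omega\cap\mathcal P$, where $\mathcal P$ is a closed convex polyhedron. The choice $\mathcal P=\mathbb R^d$ gives the interior setting of [1]. With $N_{\mathcal P}$ denoting the normal cone, let
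$$S(\phi)=\operatorname{dist}\big(0,\nabla F(\phi)+N_{\mathcal P}(\phi)\big).$$
A point $\phi\in\Phi$ is *stationary* if $S(\phi)=0$, that is, if $\langle\nabla F(\phi),u-\phi\rangle\ge0$ for all $u\in\mathcal P$.

For a face $E$ of $\mathcal P$, we write $\nabla_E$ for the gradient of the restriction to the affine hull of $E$. The *face of $\phi$* is the face $E$ which contains $\phi$ in its relative interior. The cone $N_{\mathcal P}(\phi)$ is orthogonal to this face, so
$$\|\nabla_EF(\phi)\|\le S(\phi)\le\|\nabla F(\phi)\|. \tag{3}$$
Faces are closed and finite in number. Hence, if $\phi$ is close enough to a given $\phi^*$, the face of $\phi$ contains $\phi^*$.

"Almost every sample" refers to Lebesgue measure on $\mathcal Y^n$. Such a statement holds with probability one under any absolutely continuous law, whether or not the model is correct. The constant $C$ may change from line to line and may depend on the sample.

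### B. The one-step and two-step algorithms

Let $Q_k=F+D_\psi(\cdot,\phi^k)$. The one-step algorithm is
$$\phi^{k+1}\in\operatorname*{argmin}_{\phi\in\Phi}Q_k(\phi). \tag{4}$$
For $\phi=(\lambda,\theta)$ and $\mathcal P=\mathcal P_1\times\mathcal P_2$, the two-step algorithm is
$$\lambda^{k+1}\in\operatorname*{argmin}_{\lambda:\,(\lambda,\theta^k)\in\Phi}Q_k(\lambda,\theta^k),\qquad \theta^{k+1}\in\operatorname*{argmin}_{\theta:\,(\lambda^{k+1},\theta)\in\Phi}Q_k(\lambda^{k+1},\theta). \tag{5}$$
Any choice among the minimizers is allowed. Algorithm (4) is (5) with an empty block $\lambda$, so we write the proofs for (5). EM is (4) with $F=-\frac1n\sum_i\log p_\phi(y_i)$ and $\psi(t)=-\log t+t-1$.

## II. Analytical properties of the estimated divergence

### A. Assumptions and tools

Let $Z(\phi^*)=\{\phi\in\Omega:p_\phi=p_{\phi^*}\}$. We use the following assumptions.

- **B1.** There is a measurable partition $\mathcal X_1,\dots,\mathcal X_s$ of $\mathcal X$ such that the functions $q_l(y|\phi)=\int_{\mathcal X_l}f(x,y|\phi)dx$ are real analytic on $\mathcal Y\times\Omega$, and $\phi\mapsto(q_l(\cdot|\phi))_{l\le s}$ is one-to-one.
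- **B2.** $F(\phi)=A(\phi)+\frac1n\sum_i r(y_i,p_\phi(y_i))$, where $A$ and $r$ do not depend on the sample, $A\in\mathcal C^\infty(\Omega)$, and $r(y,t)$ is analytic on $\mathcal Y\times(0,\infty)$ with $\partial_tr<0$.
- **B3.** For each $\phi^*\in\Omega$ and each integer $N\geq1$, there is a function $A_N$, analytic near $\phi^*$, such that near $\phi^*$
$$|A(\phi)-A_N(\phi)|+\|\nabla A(\phi)-\nabla A_N(\phi)\|\le C\operatorname{dist}(\phi,Z(\phi^*))^N.$$

B1 asks for identifiability of the *complete* data only. Neither $p_\phi$ nor the $h_i$ need determine $\phi$. B3 is trivial for the likelihood, where $A=0$. Section IV verifies it for (1) and (2) in mixtures.

We call $\phi$ *regular* if the $d$ functions $\partial p_\phi/\partial\phi_j$ have integral zero and are linearly independent. Under the usual integrability conditions, this means that the Fisher information is nonsingular.

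**Remark 1.** It would be too restrictive to assume $A$ analytic. Let $g$ be the standard normal density, let $0<a<1$, and let $p(y)=\frac12g(y-\mu)+\frac12g(y+\mu)$. Then
$$\int p^{1+a}dy=e^{-(1+a)\mu^2/2}\int g^{1+a}(y)\cosh^{1+a}(\mu y)\,dy.$$
The series $\cosh^{1+a}z=\sum c_jz^{2j}$ has a finite radius of convergence, because of the branch point $i\pi/2$. The Taylor coefficients of the last integral at $\mu=0$ are $c_j\int y^{2j}g^{1+a}dy$, and the $j$-th roots of these moments tend to infinity. Its Taylor series therefore diverges for all $\mu\neq0$. Watanabe [14] discusses the same phenomenon for the Kullback–Leibler divergence.

We will use three classical facts. The first two are Łojasiewicz's inequalities [15]. The third combines definable choice, the $\mathcal C^1$ monotonicity theorem and uniform finiteness [16, Chapters 3, 6, 7].

- **T1.** If $G$ is a real function analytic near $w^*$, there is $\kappa\in(1,2]$ such that $|G(w)-G(w^*)|\le C\|\nabla G(w)\|^\kappa$ near $w^*$.
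- **T2.** If $G$ is an analytic map with zero set $Z\ni w^*$, there is an integer $M\ge1$ such that $\operatorname{dist}(w,Z)^M\le C\|G(w)\|$ near $w^*$.
- **T3.** For a semialgebraic family of bounded sets $\Sigma\subset\mathbb R\times\mathbb R^b$, there is an integer $\nu$ with the following property. The projection of each $\Sigma$ on $\mathbb R$ is a union of at most $\nu$ points and $\nu$ open intervals. Over each interval, $\Sigma$ contains the graph of a $\mathcal C^1$ map with monotone coordinates.

### B. Two results valid almost everywhere

The first lemma is a form of Sontag's theorem [12]. We include its short proof.

**Lemma 1.** *Let $W\subset\mathbb R^b$ be open, let $\chi$ be an analytic map on $\mathcal Y\times W$, and let $n>b$. For almost every sample and all $w\in W$, the equalities $\chi(y_i,w)=0$, $i\le n$, imply $\chi(\cdot,w)\equiv0$.*

*Proof.* We may assume that $\chi$ is scalar. Suppose that $\chi(\cdot,w)\not\equiv0$ vanishes at every $y_i$. As $\mathcal Y$ is connected, each of these zeros has finite order. Hence there are derivatives $\chi_i=\partial_y^{\alpha_i}\chi$ with
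$$\chi_i(y_i,w)=0,\qquad\nabla_y\chi_i(y_i,w)\ne0,\qquad i\le n.$$
For fixed $\alpha_1,\dots,\alpha_n$, these conditions define a submanifold of $\mathcal Y^n\times W$ of dimension $nm+b-n<nm$. Its projection on $\mathcal Y^n$ is null, and there are countably many choices of the $\alpha_i$. ∎

The second lemma is proved by Yomdin's method [13] and requires no analyticity.

**Lemma 2.** *Let $U$ be an open subset of a Euclidean space, let $W\subset\mathbb R^b$ be open, and let $G\in\mathcal C^\infty(U\times W)$. For almost every $u\in U$ and every compact $K\subset W$, there is $C$ such that*
$$\|\nabla_uG(u,w)\|^2\le C\big(|G(u,w)|+\|\nabla_wG(u,w)\|\big),\qquad w\in K.$$

*Proof.* By countable covering, we may take $u$ in a closed cube $U_0\subset U$ and take $K$ to be a closed cube. It suffices to bound one derivative $\partial_tG$, where $u=(t,u')$. Put $\mathcal E=|G|+\|\nabla_wG\|$ and consider the compact sets
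$$B_\delta=\{u\in U_0:\ |\partial_tG(u,w)|\ge\delta\text{ and }\mathcal E(u,w)\le\delta^2\text{ for some }w\in K\}.$$
We claim that $B_\delta$ has measure $O(\delta^{1/2})$ as $\delta\to0$.

Fix $u'$. Cut the range of $(t,w)$ into $O(\delta^{-1/2})$ boxes with sides at most $\delta^{1/(2b+2)}$. On each box, a Taylor polynomial $P(t,w)$ of degree $4b+4$ approximates $G$ and its first derivatives in $(t,w)$ within $O(\delta^2)$, uniformly in $u'$. For small $\delta$ and a fixed constant $C_0$, the points of the box where $|\partial_tG|\ge\delta$ and $\mathcal E\le\delta^2$ therefore lie in
$$\Sigma=\{(t,w)\text{ in the box}:\ |\partial_tP|\ge\delta/2,\ \ |P|+\|\nabla_wP\|\le C_0\delta^2\}.$$
These sets belong to one semialgebraic family, whose parameters are the box, $\delta$ and the coefficients of $P$.

Let $J$ and $w(t)$ be an interval and a map given by T3. Along the graph, $\partial_tP$ has constant sign, and $\int_J\|w'\|\,dt\le b$ by monotonicity. Since $\partial_tP=\frac d{dt}P(t,w(t))-\langle\nabla_wP,w'\rangle$, we get
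$$\frac\delta2|J|\le\Big|\int_J\partial_tP(t,w(t))\,dt\Big|\le(2+b)C_0\delta^2.$$
Thus the projection of $\Sigma$ has length $O(\delta)$. Summing over the boxes and integrating in $u'$ proves the claim.

By the Borel–Cantelli lemma, almost every $u$ lies outside $B_{2^{-j}}$ for all $j\ge j_0(u)$. Fix such a $u$, and let $w\in K$ satisfy $\partial_tG(u,w)\ne0$. Take the least $j\ge j_0$ with $2^{-j}\le|\partial_tG(u,w)|$. Then
$$\mathcal E(u,w)>4^{-j}\ge\min\big(4^{-j_0},\tfrac14|\partial_tG(u,w)|^2\big).$$
The lemma follows because $\partial_tG(u,\cdot)$ is bounded on $K$. ∎

### C. Separation of the stationary values

Put $\rho(y,\phi)=r(y,p_\phi(y))$, and define two analytic maps on $\Omega$:
$$V(\phi)=\big(\nabla_y\rho(y_i,\phi)\big)_{i\le n},\qquad H(\phi)=\Big(\frac{q_l(y_i|\phi)}{p_\phi(y_i)}\Big)_{i\le n,\ l\le s}.$$
The proximal term will control the conditional probabilities $H$. The next result shows that the objective controls $V$, and that the two maps together determine the parameter.

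**Proposition 1.** *Assume B1, B2 and $n\ge2d+1$. Almost every sample has the following properties.*

*(a) $V(\phi)=V(\phi')$ if and only if $p_\phi=p_{\phi'}$. The map $(V,H)$ is one-to-one on $\Omega$.*

*(b) For each compact $K\subset\Phi$, there is $C$ such that*
$$\|V(\phi)-V(\phi')\|^2\le C\big(|F(\phi)-F(\phi')|+S(\phi)+S(\phi')\big),\qquad\phi,\phi'\in K. \tag{6}$$
*In particular, stationary points with the same value of $F$ have the same density.*

*(c) If $\phi^*\in\Phi$ is regular, then $\|\phi-\phi^*\|\le CS(\phi)$ for $\phi\in\Phi$ near $\phi^*$.*

*Proof.* We apply Lemmas 1 and 2 finitely many times and discard the union of the exceptional sets.

*Proof of (a).* Apply Lemma 1 with $w=(\phi,\phi')$ to $\nabla_y\rho(y,\phi)-\nabla_y\rho(y,\phi')$. If $V(\phi)=V(\phi')$, it shows that $\rho(\cdot,\phi)-\rho(\cdot,\phi')$ is constant. Since $\partial_tr<0$, the sign of $p_\phi-p_{\phi'}$ is constant. Both densities integrate to one, so they coincide. The converse is clear.

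If also $H(\phi)=H(\phi')$, then $q_l(y_i|\phi)=q_l(y_i|\phi')$ for all $i$ and $l$. Lemma 1, applied to $(q_l(y|\phi)-q_l(y|\phi'))_l$, and B1 give $\phi=\phi'$.

*Proof of (b).* For each pair of faces $E,E'$, apply Lemma 2 to $G=F(\phi)-F(\phi')$. Here $u$ is the sample, and $w=(\phi,\phi')$ ranges over $(\Omega\cap\operatorname{aff}E)\times(\Omega\cap\operatorname{aff}E')$. We have
$$\nabla_uG=\tfrac1n\big(V(\phi)-V(\phi')\big),\qquad\nabla_wG=\big(\nabla_EF(\phi),-\nabla_{E'}F(\phi')\big).$$
Taking for $E,E'$ the faces of $\phi,\phi'$ and using (3) gives (6).

*Proof of (c).* For each face $E$, apply Lemma 2 to $G=\langle\nabla F(\phi),v\rangle$, where $w=(\phi,v)$, $\phi\in\Omega\cap\operatorname{aff}E$, and $v$ is parallel to $E$. Also apply Lemma 1 to $\nabla_y\langle\nabla_\phi\rho(y,\phi),v\rangle$, with $(\phi,v)\in\Omega\times\mathbb R^d$.

Let $E$ contain $\phi^*$. Suppose that $\nabla_EF(\phi^*)=0$ and that $v$ is in the kernel of the Hessian of $F|_{\operatorname{aff}E}$ at $\phi^*$. Then $G$ and $\nabla_wG$ vanish at $(\phi^*,v)$, hence so does $\nabla_uG$. By Lemma 1, the function
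$$y\mapsto\langle\nabla_\phi\rho(y,\phi^*),v\rangle=\partial_tr(y,p_{\phi^*}(y))\,\langle\nabla_\phi p_{\phi^*}(y),v\rangle$$
is constant. So $\langle\nabla_\phi p_{\phi^*},v\rangle$ has constant sign, and regularity forces $v=0$.

Thus either $\nabla_EF(\phi^*)\ne0$ or the restricted Hessian is invertible. In both cases $\|\phi-\phi^*\|\le C\|\nabla_EF(\phi)\|$ for $\phi\in E$ near $\phi^*$. We conclude by (3). ∎

We call a sample *generic* if it has properties (a), (b) and (c). This notion involves neither $\psi$ nor the algorithm.

### D. A Łojasiewicz inequality for the estimated divergence

Inequality (6) shows that $F$ cannot be too flat away from $Z(\phi^*)$. As in finite determinacy arguments, this allows us to replace $F$ by an analytic approximation of high enough order.

**Proposition 2.** *Assume B1–B3, let the sample be generic, and let $\phi^*$ be stationary. There is $\kappa\in(1,2]$ such that, for $\phi\in\Phi$ near $\phi^*$,*
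$$|F(\phi)-F(\phi^*)|\le CS(\phi)^\kappa. \tag{7}$$
*If $\phi^*$ is regular, one can take $\kappa=2$.*

*Proof.* Write $F^*=F(\phi^*)$ and $z=\operatorname{dist}(\phi,Z(\phi^*))$, so that $z\le\|\phi-\phi^*\|$. By Proposition 1(a), $Z(\phi^*)$ is the zero set of the analytic function $\|V-V(\phi^*)\|^2$. So T2 and (6) give an integer $M$ with
$$z^M\le C\big(|F(\phi)-F^*|+S(\phi)\big). \tag{8}$$

Use B3 with $N=2M$. The function $\tilde F=F-A+A_{2M}$ is analytic near $\phi^*$, and $\tilde F(\phi^*)=F^*$. Apply T1 to its restriction to the affine hull of each face containing $\phi^*$, and let $\kappa$ be the least of the exponents. If $E$ is the face of $\phi$, then by (3) and B3,
$$|\tilde F(\phi)-F^*|\le C\|\nabla_E\tilde F(\phi)\|^\kappa\le C\big(S(\phi)+z^{2M}\big)^\kappa.$$
Using B3 once more,
$$|F(\phi)-F^*|\le C\big(S(\phi)^\kappa+z^{2M}\big). \tag{9}$$
Since $S$ is locally bounded, (8) and (9) imply $z^M\le C(S(\phi)+z^{2M})$. Near $\phi^*$ the last term can be absorbed into the left side, so $z^M\le CS(\phi)$. Substituting this in (9) proves (7).

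Now let $\phi^*$ be regular. Stationarity of $\phi^*$ gives $F(\phi)-F^*\ge-C\|\phi-\phi^*\|^2$. Since $\langle\xi,\phi-\phi^*\rangle\ge0$ for every $\xi\in N_{\mathcal P}(\phi)$, we also have
$$F(\phi)-F^*\le\langle\nabla F(\phi),\phi-\phi^*\rangle+C\|\phi-\phi^*\|^2\le S(\phi)\|\phi-\phi^*\|+C\|\phi-\phi^*\|^2.$$
Proposition 1(c) then gives (7) with $\kappa=2$. ∎

The function $S$ may be discontinuous at the boundary of $\mathcal P$. For the algorithms it is more convenient to use Fukushima's gap function [17],
$$\Gamma(\phi)=\max_{u\in\mathcal P}\Big\{\langle\nabla F(\phi),\phi-u\rangle-\tfrac12\|u-\phi\|^2\Big\}.$$

**Corollary 1.** *In the setting of Proposition 2, for $\phi\in\Phi$ near $\phi^*$,*
$$F(\phi)-F(\phi^*)\le C\Gamma(\phi)^{\kappa/2},\qquad\|V(\phi)-V(\phi^*)\|\le C\Gamma(\phi)^{1/4}.$$
*If $\phi^*$ is regular, then also $\|\phi-\phi^*\|\le C\Gamma(\phi)^{1/2}$.*

*Proof.* The maximum defining $\Gamma$ is attained at the projection $\phi^+$ of $\phi-\nabla F(\phi)$ on $\mathcal P$. As $\phi\to\phi^*$, we have $\phi^+\to\phi^*$ and $\Gamma(\phi)\to0$. The inclusion $\phi-\nabla F(\phi)-\phi^+\in N_{\mathcal P}(\phi^+)$ gives
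$$\langle\nabla F(\phi),\phi-\phi^+\rangle\ge\|\phi-\phi^+\|^2,\qquad S(\phi^+)\le C\|\phi-\phi^+\|.$$
By the first inequality, both $\|\phi-\phi^+\|^2$ and $\langle\nabla F(\phi),\phi-\phi^+\rangle$ are at most $2\Gamma(\phi)$. Hence
$$S(\phi^+)\le C\Gamma(\phi)^{1/2},\qquad F(\phi)-F(\phi^+)\le C\Gamma(\phi).$$
It remains to apply (7), (6) and Proposition 1(c) at $\phi^+$, and to use that $V$ is locally Lipschitz. ∎

## III. Convergence properties of $\phi^k$

We add the following assumptions.

- **A1.** $F$ is $\mathcal C^1$ on $\Omega$, and $D_\psi$ and its gradient $\nabla_1D_\psi$ in the first variable are continuous on $\Omega\times\Omega$.
- **A2.** The sequence $(\phi^k)$ is well defined and stays in a compact subset of $\Phi$.
- **B4.** $D_\psi$ is $\mathcal C^2$ on $\Omega\times\Omega$, and $\psi(t)\ge c(\sqrt t-1)^2$ for some $c>0$.

A1 gathers assumptions A1 and AC of [1], and it follows from B1, B2 and B4. Under A1, assumption A2 holds whenever $\Phi^0=\{\phi\in\Phi:F(\phi)\le F(\phi^0)\}$ is compact, as is assumed in [1]. Indeed, by (10) below, every subproblem can then be restricted to $\Phi^0$. In particular, A2 holds for every initial point if $\Phi$ is compact. The lower bound in B4 holds for the $\psi$ of EM, since $\log t\le2(\sqrt t-1)$, and for the choice $\frac12(\sqrt t-1)^2$ used in the experiments of [1].

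By definition of (5),
$$F(\phi^{k+1})+D_\psi(\phi^{k+1},\phi^k)\le Q_k(\lambda,\theta^k)\qquad\text{whenever }(\lambda,\theta^k)\in\Phi. \tag{10}$$
Put $\Delta_k=F(\phi^k)-F(\phi^{k+1})$. The choice $\lambda=\lambda^k$ gives the decrease property of [1, Proposition 1],
$$0\le D_\psi(\phi^{k+1},\phi^k)\le\Delta_k. \tag{11}$$
Under A1 and A2, $F(\phi^k)$ thus decreases to a finite limit $F^*$, and $\Delta_k\to0$. Since $D_\psi\ge0$ and $\Omega$ is open, we also have
$$D_\psi(\phi,\phi')=0\ \Longrightarrow\ \nabla_1D_\psi(\phi,\phi')=0. \tag{12}$$

Our first result removes the hypothesis $\theta^{k+1}-\theta^k\to0$ from [1, Proposition 5]. Following Grippo and Sciandrone's treatment of the two-block Gauss–Seidel method [18], we obtain optimality in one block from the next iteration and in the other block from the previous one.

**Proposition 3.** *Assume A1 and A2. For both algorithms and every sample, each limit point of $(\phi^k)$ is stationary.*

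*Proof.* Let $\phi^{k_j}\to\bar\phi=(\bar\lambda,\bar\theta)$, so that $F(\bar\phi)=F^*$. If $(\lambda,\bar\theta)\in\Phi$, then $(\lambda,\theta^{k_j})\in\Phi$ for large $j$. Passing to the limit in (10),
$$F(\bar\phi)\le F(\lambda,\bar\theta)+D_\psi((\lambda,\bar\theta),\bar\phi).$$
Equality holds at $\lambda=\bar\lambda$. By (12), $\langle\nabla_\lambda F(\bar\phi),u-\bar\lambda\rangle\ge0$ for all $u\in\mathcal P_1$.

Along a further subsequence, $\phi^{k_j-1}\to\tilde\phi\in\Phi$. By (11), $D_\psi(\bar\phi,\tilde\phi)=0$. The optimality of $\theta^k$ gives
$$\langle\nabla_\theta F(\phi^k)+\nabla_\theta D_\psi(\phi^k,\phi^{k-1}),u-\theta^k\rangle\ge0,\qquad u\in\mathcal P_2. \tag{13}$$
In the limit, (12) yields $\langle\nabla_\theta F(\bar\phi),u-\bar\theta\rangle\ge0$ for all $u\in\mathcal P_2$. ∎

The next lemma makes this argument quantitative.

**Lemma 3.** *Assume B1, B2, B4 and A2. For $k\ge1$,*
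$$\Gamma(\phi^k)\le C(\Delta_{k-1}+\Delta_k),\qquad\|H(\phi^{k+1})-H(\phi^k)\|^2\le C\Delta_k.$$

*Proof.* Choose $R\in(0,1]$ such that the closed $R$-neighborhood $K'$ of the compact set in A2 lies in $\Omega$. Let $L\ge1$ bound the gradients and Hessians in $\phi$ of $F(\phi)$, of $D_\psi(\phi,\phi')$ and of their sum, on $K'\times K'$. Put $t=R/L$. Since $\mathcal P$ is a product, $\Gamma=\Gamma_1+\Gamma_2$, with one term for each block.

Let $u$ attain $\Gamma_1(\phi^k)$. Projections are nonexpansive, so $\|u-\lambda^k\|\le L$. Hence $\lambda=\lambda^k+t(u-\lambda^k)$ is admissible in (10). By (12), $\nabla Q_k(\phi^k)=\nabla F(\phi^k)$. Taylor's formula and $Lt\le1$ give
$$F(\phi^{k+1})\le Q_k(\lambda,\theta^k)\le F(\phi^k)-t\,\Gamma_1(\phi^k).$$
Thus $\Gamma_1(\phi^k)\le\Delta_k/t$.

Let $\xi=\nabla_1D_\psi(\phi^k,\phi^{k-1})$. By (13), $\langle\nabla_\theta F(\phi^k),\theta^k-u\rangle\le\|\xi\|\,\|u-\theta^k\|$ for $u\in\mathcal P_2$, so $\Gamma_2(\phi^k)\le\frac12\|\xi\|^2$. Moreover,
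$$0\le D_\psi(\phi^k-t\xi,\phi^{k-1})\le D_\psi(\phi^k,\phi^{k-1})-\tfrac t2\|\xi\|^2.$$
With (11), this gives $\Gamma_2(\phi^k)\le\Delta_{k-1}/t$.

Finally, the entries of $H$ are the integrals $\int_{\mathcal X_l}h_i\,dx$. Any two densities satisfy $(\int|h-h'|)^2\le4\int(\sqrt h-\sqrt{h'})^2$. So B4 gives $\|H(\phi)-H(\phi')\|^2\le(4n/c)D_\psi(\phi,\phi')$, and we conclude by (11). ∎

**Theorem 1.** *Assume B1–B3 and $n\ge2d+1$. There is a null set of samples outside which the following holds, for every $\psi$ satisfying B4 and every sequence generated by (4) or (5) which satisfies A2.*

*(a) The whole sequence $(\phi^k)$ converges to a stationary point $\phi^*$.*

*(b) There are $C,\beta>0$ such that, for $k\geq1$,*
$$F(\phi^k)-F(\phi^*)\le Ck^{-1-\beta},\qquad\|\phi^k-\phi^*\|\le Ck^{-\beta}.$$

*(c) If $\phi^*$ is regular, then $\|\phi^k-\phi^*\|\le C\zeta^k$ for some $\zeta\in(0,1)$.*

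*Proof.* Let the sample be generic, and put $\varepsilon_k=F(\phi^k)-F^*\ge0$. The first two steps follow the usual Łojasiewicz argument, as in [9], [10], with Corollary 1 as input.

*Decay of the values.* The limit points form a compact set. They are stationary by Proposition 3, and $F=F^*$ at each of them. Cover this set by finitely many open neighborhoods given by Corollary 1, and choose $\kappa\in(1,2)$ not larger than any of their exponents. For large $k$, $\phi^k$ lies in one of these neighborhoods and $\Gamma(\phi^k)\le1$. With $\sigma=2/\kappa\in(1,2)$, Lemma 3 gives
$$\varepsilon_{k+1}^\sigma\le\varepsilon_k^\sigma\le C\Gamma(\phi^k)\le C(\varepsilon_{k-1}-\varepsilon_{k+1}). \tag{14}$$
Suppose that all $\varepsilon_k$ are positive. If $\varepsilon_{k+1}\ge\varepsilon_{k-1}/2$, then
$$\varepsilon_{k+1}^{1-\sigma}-\varepsilon_{k-1}^{1-\sigma}\ge(\sigma-1)\varepsilon_{k-1}^{-\sigma}(\varepsilon_{k-1}-\varepsilon_{k+1})\ge\frac{\sigma-1}{2^\sigma C}.$$
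Otherwise the same difference is at least $(2^{\sigma-1}-1)\varepsilon_0^{1-\sigma}$. So $\varepsilon_k^{1-\sigma}$ grows at least linearly. Defining $\beta_0>0$ by $1+2\beta_0=1/(\sigma-1)$, we obtain
$$\varepsilon_k\le Ck^{-1-2\beta_0}. \tag{15}$$
This bound is trivial if some $\varepsilon_k$ vanishes.

*Convergence of the conditional probabilities.* By Lemma 3 and the Cauchy–Schwarz inequality,
$$\sum_{j=k}^{2k-1}\|H(\phi^{j+1})-H(\phi^j)\|\le C\sqrt{k\varepsilon_k}\le Ck^{-\beta_0}.$$
Summing over $k,2k,4k,\dots$ shows that $H(\phi^k)$ has a limit $H^*$, with $\|H(\phi^k)-H^*\|\le Ck^{-\beta_0}$.

*Proof of (a).* Let $\phi$ and $\phi'$ be limit points. Then $H(\phi)=H(\phi')=H^*$. Both points are stationary with value $F^*$, so (6) gives $V(\phi)=V(\phi')$. By Proposition 1(a), $\phi=\phi'$. By A2, the sequence converges.

*Proof of (b).* Corollary 1 and Lemma 3 give $\|V(\phi^k)-V(\phi^*)\|\le C\varepsilon_{k-1}^{1/4}$ for large $k$. The analytic map $(V,H)-(V,H)(\phi^*)$ vanishes only at $\phi^*$. By T2 and (15), there is $M$ with
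$$\|\phi^k-\phi^*\|^M\le C\big(k^{-1/4}+k^{-\beta_0}\big).$$
Together with (15), this proves (b).

*Proof of (c).* At a regular limit, Corollary 1 holds with $\kappa=2$, so (14) holds with $\sigma=1$. Hence $\varepsilon_{k+1}\le\frac C{1+C}\varepsilon_{k-1}$ for large $k$. Corollary 1 and Lemma 3 also give $\|\phi^k-\phi^*\|^2\le C\varepsilon_{k-1}$. ∎

**Remark 2.** The two-step algorithm with a nondifferentiable objective is also left open in [1, Remark 1]. For a general maximum of smooth functions, stationarity fails for the reason familiar from coordinate descent. Take $F=2|\lambda-\theta|+(\lambda+\theta-1)^2$ on $(0,1)^2$ and $\phi^0=(2/5,2/5)$. The set $\Phi^0$ is compact, and $\phi^0$ is the unique minimizer of $F$ on both coordinate lines through it. So (5) never moves, whatever $D_\psi$ is. But $F$ is convex and $F(\phi^0)>F(1/2,1/2)$, so $0\notin\partial F(\phi^0)$.

## IV. Examples

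### A. Finite mixtures

Let $p_\phi=\sum_{l=1}^s\lambda_lf_l(\cdot|\theta_l)$, with $\lambda_s=1-\sum_{l<s}\lambda_l$. The set $\Omega$ consists of the parameters with all $\lambda_l>0$ and each $\theta_l$ in an open set $\Theta_l$.

**Proposition 4.** *Let $\gamma>0$, and let $\omega\ge0$ and $T\ge1$ be measurable functions on $\mathcal Y$. Assume that:*

*(i) each $f_l$ is positive and analytic, each map $\theta\mapsto f_l(\cdot|\theta)$ is one-to-one, and distinct functions in the family $\{f_l(\cdot|\theta)\}_{l,\theta}$ are linearly independent;*

*(ii) on each compact $K\subset\Theta_l$, every $\theta$-derivative of $\log f_l$ of positive order is bounded by a multiple of a power of $T$, and $\int T^j\sup_{\theta\in K}f_l^\gamma\,\omega\,dy<\infty$ for all $j$.*

*Then B1 holds, and $A(\phi)=\int p_\phi^\gamma\,\omega\,dy$ is $\mathcal C^\infty$ and satisfies B3. Moreover, $D_\psi$ is $\mathcal C^2$ whenever $\psi\in\mathcal C^2(0,\infty)$.*

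*Proof.* The function $q_l=\lambda_lf_l(\cdot|\theta_l)$ determines $\lambda_l$ by integration, and then $\theta_l$. This gives B1. The assertion on $D_\psi$ holds because the labels are finite in number and the $h_i$ are positive and analytic.

Each derivative of $p_\phi^\gamma$ in $\phi$ equals $p_\phi^\gamma$ times a polynomial in the ratios $\partial^\alpha p_\phi/p_\phi$. Locally in $\phi$, these ratios are bounded by multiples of powers of $T$. By (ii), we may differentiate $A$ under the integral sign any number of times.

Fix $\phi^*$. If $p_\phi=p_{\phi^*}$, linear independence and positivity of the weights force each $f_l(\cdot|\theta_l)$ to be one of the components of $p_{\phi^*}$. So $\theta$ takes finitely many values on $Z(\phi^*)$. Near $\phi^*$, the set $Z(\phi^*)$ therefore coincides with the affine space
$$\mathcal L=\Big\{(\lambda,\theta^*):\ \sum_l(\lambda_l-\lambda_l^*)f_l(\cdot|\theta_l^*)\equiv0\Big\}.$$
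Choose orthonormal coordinates $(u,v)$ in which $\mathcal L=\{v=0\}$. On $\mathcal L$, the density $p_\phi$ does not depend on $u$, and each $\partial^\alpha p_\phi(y)$ is affine in $u$. The integrand of $\partial_v^\alpha A(u,0)$ is thus a polynomial in $u$ of degree at most $|\alpha|$, and so is the integral. Hence
$$A_N(u,v)=\sum_{|\alpha|\le N}\partial_v^\alpha A(u,0)\frac{v^\alpha}{\alpha!}$$
is a polynomial. All derivatives of $A-A_N$ up to order $N$ vanish on $\mathcal L$ near $\phi^*$, and Taylor's formula gives B3. ∎

For (1), take $\gamma=1+a$, $\omega=1$ and $r=-\frac{1+a}at^a$. For the likelihood, take $A=0$ and $r=-\log t$.

For (2), let $0<\gamma<1$, which includes the Hellinger case. Let $\hat K$ be a Gaussian kernel estimate computed from an independent pilot sample. Given that sample, $\omega=\hat K^{1-\gamma}$ is bounded and $r=-\gamma^{-1}(t/\hat K(y))^\gamma$ satisfies B2.

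In the two conclusions below, $\psi$ is any $\mathcal C^2$ function with $\psi(1)=0$ and $\psi(t)\ge c(\sqrt t-1)^2$.

### B. Gaussian mixtures

Consider $s$ Gaussian components on $\mathbb R^m$, with unknown proportions and means. Each covariance matrix is either known or a free parameter of its component. Condition (i) is the identifiability theorem of Yakowitz and Spragins [19]. Condition (ii) holds with $T=2+\|y\|$ for any bounded $\omega$.

A parameter with pairwise distinct components is regular. Indeed, a vanishing directional derivative of $p_\phi$ has the form $\sum_lP_lf_l\equiv0$, with polynomials
$$P_l=\dot\lambda_l+\lambda_l\langle\nabla_\theta\log f_l,\dot\theta_l\rangle.$$
On almost every line, the functions $\log f_l$ differ pairwise by nonconstant polynomials. Comparing growth at infinity gives $P_l\equiv0$ for all $l$. Integrating against $f_l$ yields $\dot\lambda_l=0$. Then $\dot\theta_l=0$, because a single Gaussian has nonsingular Fisher information.

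**Conclusion 1.** *For each of the three criteria above and almost every sample of size $n\ge2d+1$, every sequence generated by (4) or (5) which satisfies A2 converges to a stationary point. The rate is geometric if the limiting components are distinct, and at least polynomial if some of them merge. If $\Phi$ is compact, this holds from every initial point.*

### C. Two-component Weibull mixture

As in [1], let $\mathcal Y=(0,\infty)$ and
$$f_l(y|\theta)=\frac\theta{\sigma_l}\Big(\frac y{\sigma_l}\Big)^{\theta-1}e^{-(y/\sigma_l)^\theta},\qquad\sigma_1=\tfrac12,\quad\sigma_2=2.$$
For (1), take $\Theta_l=(a/(1+a),\infty)$, which is exactly the range where the integral is finite. For the other two criteria, take $\Theta_l=(0,\infty)$. Condition (ii) holds with $T=2+y+|\log y|$.

As $y\to\infty$, the ratio of two distinct Weibull densities tends to $0$ or $\infty$ faster than any power of $y$. This gives (i). It also gives regularity at every point. To see this, write a directional derivative as $P_1f_1+P_2f_2$, with $P_l$ defined as above. The score is
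$$\partial_\theta\log f_l=\frac1\theta+\Big(1-\Big(\frac y{\sigma_l}\Big)^\theta\Big)\log\frac y{\sigma_l}.$$
Unless $(\dot\lambda_l,\dot\theta_l)=0$, the quantity $|P_l|$ therefore lies between a positive constant and a power of $y$ for large $y$. The two terms cannot cancel.

**Conclusion 2.** *For each of the three criteria and almost every sample of size $n\ge7$, every sequence generated by (4) or (5) which satisfies A2 converges geometrically to a stationary point.*

### D. An exceptional sample

The null set in Theorem 1 cannot be removed. Take the Gaussian model of [1],
$$p_\phi(y)=\lambda g(y-\mu_1)+(1-\lambda)g(y-\mu_2),\qquad\Phi=[\eta,1-\eta]\times\mathbb R^2,\quad 0<\eta<\tfrac12.$$
Use (1) with $a=1$, and $\psi(t)=-\log t+t-1$. Let $n$ be even, with half of the observations at $\tau$ and half at $-\tau$, where $\tau\ge2$.

Put $\delta=\mu_1-\mu_2$ and $u(\mu)=g(\mu-\tau)+g(\mu+\tau)$. A direct calculation gives
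$$F(\phi)=\frac1{2\sqrt\pi}-\frac{\lambda(1-\lambda)}{\sqrt\pi}\big(1-e^{-\delta^2/4}\big)-\lambda u(\mu_1)-(1-\lambda)u(\mu_2).$$
The function $u$ is even and $u''(0)>0$, so it attains its maximum at points $\pm\mu_*\ne0$. Let $\phi_\pm=(\frac12,\pm\mu_*,\pm\mu_*)$. Then $F(\phi_+)=F(\phi_-)$ and
$$F(\phi)-F(\phi_\pm)\ge-\big(1-e^{-\delta^2/4}\big).$$

At $\phi_\pm$, all conditional probabilities equal $\frac12$. At $\phi$, their log-odds $\ell(y)$ is affine in $y$ with slope $\delta$. Since $\log\cosh$ is even and convex,
$$D_\psi(\phi,\phi_\pm)=\frac12\sum_{y=\pm\tau}\log\cosh\frac{\ell(y)}2\ge\log\cosh\frac{\tau\delta}2\ge\log\Big(1+\frac{\delta^2}4\Big)\ge1-e^{-\delta^2/4}.$$
Also $D_\psi(\phi_\mp,\phi_\pm)=0$. So both $\phi_+$ and $\phi_-$ are global minimizers of $F+D_\psi(\cdot,\phi_\pm)$, and they have the same $\lambda$. The sequence $\phi_+,\phi_-,\phi_+,\dots$ therefore satisfies both (4) and (5).

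**Conclusion 3.** *For every even $n$, there are samples for which B1–B4 and A2 hold while $\theta^{k+1}-\theta^k\not\to0$. By translation, this applies to every sample of size two with $|y_1-y_2|\ge4$. Some lower bound on $n$ is thus also necessary in Theorem 1.*

## V. Conclusions

For a continuously differentiable objective, the two-step algorithm has stationary limit points under the same assumptions as the one-step algorithm. Under B1–B4 and A2, and for almost every sample, both algorithms converge although neither the proximal term nor the observed model need be identifiable. The limiting value of the divergence determines the fitted density, the proximal term determines the conditional probabilities, and these together determine the parameter.

Theorem 1 does not assert that the limit is a local minimum, and its constants are not explicit. It does not cover discrete observations, the supremal dual estimator of [1], or (2) with $\hat K$ computed from the same observations. In those cases Proposition 3, whose proof uses only A1 and A2, still applies whenever these two assumptions hold.
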